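# Optimal convergence rates of facet cuts from finitely many split directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a feasible mixed integer linear program with a bounded relaxation, and a finite set of split directions that includes the integer variables. Let $N(\varepsilon)$ be the least number of facets or improper faces of split hulls that must be added successively to bring the LP bound within $\varepsilon$ of the optimum. We show that on each fixed instance $N(\varepsilon)$ is bounded, of order $\log(1/\varepsilon)$, or of order $\varepsilon^{-1/r}$ for a positive integer $r$. Geometric criteria determine the case and the value of $r$, and every $r$ occurs. In particular, they tell exactly when variable disjunctions can prove optimality with finitely many cuts. The lower bounds hold for all split cuts from the given directions, whatever the normalization. In the upper bounds, the cuts need not separate the current LP optimum.

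**Keywords** Integer programming · Cutting planes · Facets · Split inequalities · Tailing off · Convergence rate

**Mathematics Subject Classification** 90C10 · 90C11 · 90C57

## 1 Introduction

Given a relaxation and a split disjunction, the strongest available cuts are the facets of the split hull. Conforti and Wolsey [6] show that one linear program, normalized at a relative interior point, almost surely returns a violated facet or improper face. They ask whether such cuts lessen the tailing off of pure cutting plane methods. To judge any separation rule on this point, one must know how much tailing off the instance itself forces. We therefore study the following question:

> For a given program and a given finite set of split directions, how many cuts are needed to reduce the gap to $\varepsilon$, and can facets attain this number?

We answer it, up to constants that depend on the instance, for every feasible program with a bounded relaxation. Either finitely many cuts close the gap, or the best gap after $k$ cuts is $2^{-\Theta(k)}$, or it is $\Theta(k^{-r})$ for an integer $r$. Facets attain the optimal order in each case. No normalization can improve on it, and neither can adding all cuts in every round.

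The lower bounds apply to every algorithm that uses these directions. The upper bounds concern the best sequence of cuts. We do not claim that they are attained by a loop that always separates the LP optimum.

Section 2 sets up the problem and Sect. 3 describes the criteria. Section 4 contains the proofs. In Sect. 5 we show that all exponents occur, and that for rational data finitely many additional directions remove any polynomial tail. Section 6 treats programs with a unique optimum and a classical mixed integer example. Section 7 lists some questions.

### 1.1 Relation to earlier work

Balas [1] proves that facial disjunctive programs can be convexified one disjunction at a time. This is the basis of lift-and-project for mixed 0–1 programs [2]. The property fails for general integer variables.

Owen and Mehrotra [12] show that variable disjunctions still yield the mixed integer hull of a polytope in the limit. They also give an example in which cutting off only optimal vertices leads to a wrong limit. Del Pia and Weismantel [9] prove convergence of iterated split closures for rational polyhedra.

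Cook, Kannan and Schrijver [7] exhibit an inequality of infinite split rank. Basu, Cornuéjols and Margot [4] characterize the intersection cuts of infinite split rank, and Del Pia [8] characterizes finite rank for families of disjunctions that contain all splits. These are the closest results to our finiteness criterion. They do not cover a restricted family such as the variable disjunctions. Bhardwaj and Narayanan [5] give a polynomial bound on split rank, also with unrestricted directions.

Basu, Conforti, Di Summa and Jiang [3] construct instances on which proofs by variable disjunctions are infinite or exponentially long. They also recall a logarithmic rank bound for the example of [7]. These are bounds for particular instances. We know of no earlier determination of the rate for every instance.

Several of our tools are familiar. The lower bounds exhibit points that survive each round, as in [7]. Tilting an inequality about a face is classical, see [3, Sect. 3.1]. Our exponent plays a role similar to that of the singularity degree in Sturm's error bounds [13]. The obstacle to finite convergence resembles the stalling of coordinate descent studied by Werner, Průša and Dlask [14].

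## 2 Discussion of the convergence problem

Let $P\subset\mathbb R^d$ be a polytope and $\Pi$ a finite nonempty set of nonzero linear forms. Put
$$S=\{x\in P:\ \pi x\in\mathbb Z\ \ \forall\pi\in\Pi\},\qquad Q=\operatorname{conv}(S),$$
and assume $S\neq\emptyset$. If $\Pi$ consists of the integer variables and possibly some integer combinations of them, then $S$ is the feasible set. Since $S$ is a finite union of polytopes, $Q$ is a polytope with vertices in $S$.

For the problem $z^*=\max\{cx:x\in S\}$, let
$$g(x)=z^*-cx,\qquad M=\{x\in Q:\ g(x)=0\}.$$
Thus $M$ is the optimal face. The data need not be rational. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $P$, $\Pi$ and $g$.

A *relaxation* is a polytope $K$ with $Q\subseteq K\subseteq P$. For $\pi\in\Pi$ and $m\in\mathbb Z$, define
$$K^{(\pi,m)}=\operatorname{conv}\{x\in K:\pi x\le m\text{ or }\pi x\ge m+1\},\qquad K^\pi=\operatorname{conv}\{x\in K:\pi x\in\mathbb Z\}.$$
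A *cut* for $K$ is an inequality valid for some $K^\pi$. This includes all split cuts from $\Pi$. A *facet cut* defines a facet or an improper face of some $K^{(\pi,m)}$, as in [6].

A sequence of cuts, each for the relaxation left by its predecessors, *proves* the inequalities valid for the final relaxation. A cut for $K$ is also a cut for every smaller relaxation, so proofs can be concatenated.

Let $N(\varepsilon)$ be the least number of facet cuts that prove $g\ge-\varepsilon$, starting from $P$. To measure progress by complete rounds, put
$$P^0=P,\qquad P^{k+1}=\bigcap_{\pi\in\Pi}(P^k)^\pi,\qquad \operatorname{gap}(k)=-\min_{x\in P^k}g(x).$$

**Proposition 1** *If $n$ cuts prove $g\ge-\varepsilon$, then $\operatorname{gap}(n)\le\varepsilon$ and $N(\varepsilon)=O(n)$.*

*Proof* By induction, the relaxation left by $n$ cuts contains $P^n$. This gives the first assertion.

A point of $K^{(\pi,m)}$ with $m<\pi x<m+1$ lies on a segment of $K$ joining the two levels. Hence $K^\pi=\bigcap_mK^{(\pi,m)}$, where $m$ ranges over a finite set that depends only on $P$ and $\pi$. By Farkas' lemma, a cut is implied by $O(1)$ inequalities, each valid for one split hull of $K$.

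Each of these is also valid for the corresponding hull $H$ of any smaller relaxation. By Carathéodory's theorem it follows from at most $d+1$ facets and improper faces of $H$. Adding them one at a time does not change $H$. So every cut can be replaced by $O(1)$ facet cuts that imply it. □

### 2.1 Variable disjunctions and general integer variables

*Example 1* Following [3, Theorem 2.4], take $\Pi=\{x_1,x_2\}$, $g=x_2-x_1$ and
$$P=\operatorname{conv}\{(0,0),(\tfrac32,1),(2,2),(1,\tfrac32)\}.$$
Suppose $(1+t,1)\in P^k$ with $t>0$. The segment from this point to the origin contains $(1,1/(1+t))$. The segment from there to $(2,2)$ contains $(1+t/(1+2t),1)$, which therefore lies in $P^{k+1}$. Hence $\operatorname{gap}(k)\ge1/(2k+2)$.

Thus $\Omega(1/\varepsilon)$ cuts are necessary, facets or not. This corrects a passing remark in the cited version of [3] that $O(\log(1/\varepsilon))$ cuts suffice here.

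## 3 Outline of the main results

For a set $J$ of forms write $Jx=(\pi x)_{\pi\in J}$. For $a\in P$ let
$$P(a,J)=\{x\in P:Jx=Ja\},$$
and let $L(a,J)$ be the space of affine functions $\sum_{\pi\in J}\lambda_\pi\,\pi(x-a)$.

**The exponent.** Let $a\in M\cap S$ be an optimal solution and put $J_0=\Pi$. Given $J_i$, let $\Phi_i$ be the smallest face of the polytope $J_iM$ that contains $J_ia$, and set
$$M_i=\{x\in M:J_ix\in\Phi_i\},\qquad J_{i+1}=\{\pi\in J_i:\pi\text{ is constant on }M_i\}.\tag{1}$$
Let $\rho(a)$ be the least $i$ such that $g$ takes a negative value on $P(a,J_i)$, or $\infty$ if there is none. So we fix all forms at their values in $a$, release them in stages, and record when the LP bound first exceeds $z^*$. Define
$$r=\min\{\rho(a):a\in M\cap S\}.$$
The construction depends only on $\Pi a$, so finitely many $a$ suffice. Since $P(a,\Pi)\subseteq S$ and the sets $J_i$ decrease until they become stationary, $r\in\{1,\dots,|\Pi|,\infty\}$.

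**The finiteness criterion.** Let $\Lambda$ be a nonempty face of $M$, possibly $M$ itself, and let $a\in\Lambda$. Call $\Lambda$ *unsplit* if no $\pi\in\Pi$ has $\max_\Lambda\pi x-\min_\Lambda\pi x=1$.

Call $\Lambda$ *lexicographic* if there are forms $\pi_1,\dots,\pi_t\in\pm\Pi$ (possibly none), all constant on $\Lambda$, and a function $h\in g+L(a,\{\pi_1,\dots,\pi_t\})$ such that $h\ge0$ on $P$ and
$$\bigl(h(x),\pi_1(x-a),\dots,\pi_t(x-a)\bigr)\ \ge_{\rm lex}\ 0\qquad\forall x\in S.\tag{2}$$
By convexity, (2) then holds on $Q$.

Theorem 1 establishes the following classification.

| Condition | $N(\varepsilon)$ | $\operatorname{gap}(k)$ |
|---|---|---|
| Every unsplit face of $M$ is lexicographic | $O(1)$ | eventually $0$ |
| Some unsplit face is not, and $r=\infty$ | $\Theta(\log(1/\varepsilon))$ | $2^{-\Theta(k)}$ |
| $r<\infty$ | $\Theta(\varepsilon^{-1/r})$ | $\Theta(k^{-r})$ |

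Two operations give all the upper bounds. One gains a factor $k$ with $O(k)$ cuts. The other changes the coefficients of an inequality in small steps, without weakening it on a given slice $P(a,J)$. For the lower bounds we construct surviving points with one scale for each stage of the release process.

## 4 Analysis of sequences of cuts

For an affine function $u\ge0$ on $Q$, let $Z(u)=\{x\in Q:u(x)=0\}$. We use two standard facts.

**(T)** If $\ell$ is affine and nonnegative on $Z(u)$, then for small $\kappa>0$ the function $u+\kappa\ell$ is nonnegative on $Q$ and has zero set $Z(u)\cap\{\ell=0\}$. It suffices to check the vertices of $Q$.

**(D)** If $a\in M$ and $g\ge0$ on $P(a,J)$, then LP duality gives $h\in g+L(a,J)$ with $h\ge0$ on $P$. By strict complementarity [10], we may choose $h$ so that its zero set in $P$ is the smallest face of $P$ containing $\{x\in P(a,J):g(x)=0\}$.

### 4.1 Two ways of producing cuts

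Let $\delta(x)=\max_{\pi\in\Pi}\operatorname{dist}(\pi x,\mathbb Z)$. In Lemmas 1–3, the implied constants do not depend on the relaxation $K$ or on the functions and parameters in the statement.

**Lemma 1** *Let $u$ be affine and $H>0$, and suppose $u\ge-H\delta$ on $K$. For every integer $k\ge1$, $O(k)$ cuts prove $u\ge-H/k$.*

*Proof* Put $q(t)=\max_{m\in\mathbb Z}(2mt-m^2)\ge0$. The function $q(t)+\operatorname{dist}(t,\mathbb Z)$ is the piecewise linear interpolation of $t^2$ at the integers, so it is convex as well. Let $\psi(x)=\sum_{\pi\in\Pi}q(\pi x)$, and let $\Psi\ge1$ be an upper bound for $\psi$ on $P$.

Suppose the current relaxation satisfies
$$\psi-ju/H\le\Psi,\tag{3}$$
as it does for $j=0$. For each $\pi$, the function $\psi(x)+\operatorname{dist}(\pi x,\mathbb Z)-ju(x)/H$ is convex, and on $P$ it is the maximum of $O(1)$ affine functions. It is at most $\Psi$ at the points of the relaxation with $\pi x\in\mathbb Z$. So each affine piece gives a cut.

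After adding these cuts for all $\pi$, we have $\psi+\delta-ju/H\le\Psi$. Since $\delta\ge-u/H$, this gives (3) for $j+1$. Stop at $j=\lceil\Psi k\rceil$ and use $\psi\ge0$. □

**Corollary 1** *Let $u$ be a fixed affine function with $u\ge0$ on $Q$.*

1. *$O(k)$ cuts prove $u\ge-1/k$.*
2. *If $C$ is closed and $u>0$ on $Q\cap C$, then finitely many cuts give a relaxation $K$ with $u\ge\sigma$ on $K\cap C$, for some $\sigma>0$.*

*Proof* Cover $P$ by the finitely many nonempty sets $\{x\in P:\|\Pi x-m\|_\infty\le\frac12\}$ with $m$ integral. If $\{x\in P:\Pi x=m\}$ is empty, then $\delta$ is bounded away from zero on the corresponding set. Otherwise we use Hoffman's theorem [11]: the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. In both cases $\operatorname{dist}(x,S)=O(\delta(x))$. Hence $u\ge-O(\delta)$ on $P$, and Lemma 1 gives 1.

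Applying 1. to a finite system describing $Q$ brings the relaxation into any prescribed neighborhood of $Q$. Now 2. follows by compactness. □

**Lemma 2** *Let $u=\alpha g+\beta$ with $\alpha>0$ and $\beta\ge0$, and let $H>0$. Suppose that for all $x\in K$ and $a\in M\cap S$,*
$$u(x)\ge-H\qquad\text{and}\qquad u(x)\ge-H\,\|\Pi(x-a)\|_\infty .$$
*Then $O(k)$ cuts prove $u\ge-H/k$.*

*Proof* There is $\delta_0\in(0,\frac12)$ such that every $x\in P$ with $g(x)\le0$ and $\delta(x)<\delta_0$ satisfies $\delta(x)=\|\Pi(x-a)\|_\infty$ for some $a\in M\cap S$. Indeed, a sequence of counterexamples with $\delta\to0$ would have a limit point in $M\cap S$, and that point would serve as $a$.

If $u(x)<0$, then $g(x)<0$. Hence $u\ge-(H/\delta_0)\,\delta$ on $K$, and Lemma 1 applies. □

For $a\in P$ with $Ja$ integral, put
$$U(a,J)=\{x:\ |\pi(x-a)|\ge1\text{ for some }\pi\in J\}.$$

**Lemma 3** *Let $u$ be affine with $u\ge0$ on $K$, and let $v=u+\sum_{\pi\in J}\lambda_\pi\pi(x-a)$. If $u,v\ge\sigma>0$ on $K\cap U(a,J)$, then $O(1+\|\lambda\|_1/\sigma)$ cuts prove $v\ge0$.*

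*Proof* Let $D$ bound $|\pi(x-x')|$ for all $\pi\in\Pi$ and $x,x'\in P$, and put $T=1+\lceil D\|\lambda\|_1/\sigma\rceil$. Pass from $u$ to $v$ in $T$ cycles through $J$, adding $\lambda_\pi\pi(x-a)/T$ at each step.

On $P$, every intermediate function $w$ is within $\sigma$ of a convex combination of $u$ and $v$. So $w\ge0$ on $K\cap U(a,J)$. If $w$ arises from a step along $\pi$, it equals its predecessor on the level $\pi x=\pi a$. All other integer levels of $\pi$ lie in $U(a,J)$. Hence $w\ge0$ is a cut once its predecessor has been proved. □

### 4.2 Upper bounds

**Proposition 2** *If every unsplit face of $M$ is lexicographic, then finitely many cuts prove $g\ge0$.*

*Proof* Call $u$ *provable* if finitely many cuts prove $u\ge0$. For a nonempty face $\Lambda$ of $Q$, write $L(\Lambda)=L(a,J)$, where $a\in\Lambda$ and $J$ is the set of forms of $\Pi$ constant on $\Lambda$. Let $u,v\ge0$ on $Q$.

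(a) *Fix $\pi$. If for each integer $m\in\pi Z(u)$ some function $u+\lambda(\pi x-m)$ is provable, then $u$ is provable.* Indeed, Corollary 1.2 handles the other integer levels of $\pi$, and then $u\ge0$ is a cut.

(b) *If $Z(u)=Z(v)=\Lambda$, $v-u\in L(\Lambda)$ and $u$ is provable, then $v$ is provable.* Here $u$ and $v$ are positive on $Q\cap U(a,J)$, so Corollary 1.2 and Lemma 3 apply.

Call a face *reachable* if it is obtained from $M$ by repeatedly passing to the face on which some form of $\pm\Pi$ is minimal. We claim that if $\Lambda$ is reachable, then every $u\in g+L(\Lambda)$ with $u\ge0$ on $Q$ and $Z(u)=\Lambda$ is provable. The case $\Lambda=M$, $u=g$ is the proposition. We use induction on $\dim\Lambda$.

Suppose some $\pi$ has range $[m,m+1]$ on $\Lambda$. Then $m$ is an integer. By (T), the functions $u+\kappa(\pi x-m)$ and $u+\kappa(m+1-\pi x)$ satisfy the hypothesis of the claim for two smaller reachable faces. They are provable, and (a) applies.

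Otherwise $\Lambda$ is unsplit. Take $a,h,\pi_1,\dots,\pi_t$ as in (2). Starting from $Z(h)$, pass successively to the faces on which $\pi_1,\dots,\pi_t$ are minimal. By (2), each of these faces contains $\Lambda$. The last one lies in $M$, since $g=h$ on it. Continue with the forms that lead from $M$ to $\Lambda$. Each face again contains $\Lambda$, and we end at $\Lambda$.

Follow this descent using (T). Start with $h$, which is nonnegative on $P$, and add a small multiple of $\pi(x-a)$ at each step. Each new function is provable by (a), because $\pi$ is constant on its zero set. The last function lies in $g+L(\Lambda)$ and has zero set $\Lambda$. By (b), $u$ is provable. □

The next two proofs use the following functions. Fix $a\in M\cap S$ and $i<\rho(a)$, and write $U_i=U(a,J_i)$. By (D) there is $h_i\in g+L(a,J_i)$ with $h_i\ge0$ on $P$. Some function in $L(a,J_i)$ is nonnegative on $M$ and vanishes there exactly on $M_i$. So (T) gives $e_i\in g+L(a,J_i)$ with $e_i\ge0$ on $Q$ and $Z(e_i)=M_i$.

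The forms of $J_{i+1}$ are constant on $M_i$, so $e_i>0$ on $Q\cap U_{i+1}$. Only finitely many distinct functions are needed. By Corollary 1.2, after $O(1)$ cuts there is $\sigma\in(0,1]$ such that
$$e_i\ge\sigma\quad\text{on }K\cap U_{i+1},\qquad\text{for all }a\text{ and }i.\tag{4}$$
Here and below $K$ is the current relaxation.

**Proposition 3** *If $r=\infty$, then $O(\log(1/\varepsilon))$ cuts prove $g\ge-\varepsilon$.*

*Proof* For each $a$, choose $i$ with $J_{i+1}=J_i$ and write $h_a,e_a,U_a$ for $h_i,e_i,U_i$. By (4), $e_a\ge\sigma$ on $K\cap U_a$.

Suppose $e_a+\tau\ge0$ on $K$, with $\tau>0$. Apply Lemma 3 to $(e_a+h_a+\tau)/2$ and $e_a+\tau/2$. Both are at least $\sigma/2$ on $K\cap U_a$, and their difference is a fixed element of $L(a,J_i)$. So $O(1)$ cuts halve $\tau$. After $O(\log(1/\varepsilon))$ cuts, $e_a+\varepsilon\ge0$ for all $a$.

Put $u=g+\varepsilon$ and $\ell_a=e_a-g$. For $t=1,\frac12,\frac14,\dots$ we prove
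$$u+t\ell_a\ge0\quad\forall a,\qquad u\ge-\sigma t/4.\tag{5}$$
For $t=1$ the first part holds already, and the second takes $O(1)$ cuts by Corollary 1.1.

Assume (5). For $t'\in\{t,t/2\}$, on $K\cap U_a$ we have
$$u+t'\ell_a=(1-t')u+t'(e_a+\varepsilon)\ge\sigma t/4 .$$
By Lemma 3, $O(1)$ cuts prove $u+(t/2)\ell_a\ge0$. Moreover, (5) gives the hypothesis of Lemma 2 with $H=O(t)$. So $O(1)$ further cuts prove $u\ge-\sigma t/8$. This is (5) for $t/2$.

Once $t\le\varepsilon$, we have $g\ge-2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

**Proposition 4** *For every fixed integer $s$ with $1\le s\le r$, $O(k)$ cuts prove $g\ge-k^{-s}$.*

*Proof* The case $s=1$ is Corollary 1.1. Let $s\ge2$. By induction and Corollary 1.1, after $O(k)$ cuts we have (4) and
$$g\ge-k^{-(s-1)},\qquad e_i\ge-1/k\quad\text{for all }a\text{ and all }i<s.\tag{6}$$
Fix $a$. Put $B=2/\sigma$ and define
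$$E_0=1,\qquad E_{j+1}=k^{j+1}e_j+BE_j\quad(0\le j<s).$$

We first obtain, for $j=1,\dots,s$,
$$E_j\ge0\ \text{ on }K,\qquad E_j\ge\sigma k^j\ \text{ on }K\cap U_j.\tag{7}$$
The second part follows from (4) and $E_{j-1}\ge0$. The first part holds for $j=1$ by (6). Given (7) for some $j<s$, apply Lemma 3 along $J_j$ to
$$u=k^{j+1}h_j+BE_j,\qquad v=E_{j+1}.$$
We have $u\ge0$ on $K$. By (6) and (7), both functions are at least $k^j$ on $K\cap U_j$. Their difference has coefficients $O(k^{j+1})$. So $O(k)$ cuts prove $E_{j+1}\ge0$.

We now replace $e_{s-1},\dots,e_1$ by $g$, in this order. Suppose $1\le j<s$ and
$$\alpha g+\beta E_{j+1}\ge0\ \text{ on }K,\qquad 0\le\alpha=O(k^s),\quad 1\le\beta=O(1).$$
This holds for $j=s-1$ with $\alpha=0$ and $\beta=1$. For a constant $\beta'\ge\beta B$, put
$$u=\alpha g+\beta k^{j+1}e_j+\beta'E_j,\qquad v=(\alpha+\beta k^{j+1})g+\beta'E_j.$$
Then $u\ge0$ on $K$. By (6), $\alpha g\ge-O(k)$, and both $k^{j+1}e_j$ and $k^{j+1}g$ are at least $-k^j$. Since $j\ge1$, (7) shows that $u,v\ge k^j$ on $K\cap U_j$ if $\beta'$ is a large enough constant. Lemma 3 proves $v\ge0$ with $O(k)$ cuts.

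At the end we have $\alpha g+\beta(ke_0+B)\ge0$, with $\alpha\ge k^s$ and $\beta=O(1)$. Recall that $e_0-g\in L(a,\Pi)$. Hence at every $x\in K$ with $g(x)\le0$,
$$k^sg(x)+\beta B\ \ge\ -\beta k\,(e_0-g)(x)\ \ge\ -O(k)\,\|\Pi(x-a)\|_\infty .$$

Do this for every $a$, and let $\bar\beta$ be the largest of the constants $\beta B$. Together with (6), this shows that $k^sg+\bar\beta$ satisfies the hypothesis of Lemma 2 with $H=O(k)$. So $O(k)$ more cuts prove $k^sg\ge-O(1)$. Replacing $k$ by a constant multiple gives the claim. □

### 4.3 Lower bounds

Identify $x\in\mathbb R^d$ with $(1,x)\in\mathbb R^{d+1}$, so that affine functions become linear. Write $\widehat K$ for the cone generated by $K$, and $|y|$ for the added coordinate of a vector $y\in\widehat P$. Since $Q\subseteq(P^k)^\pi$, we have the following rule.

**(R)** A vector $x$ lies in $\widehat{P^{k+1}}$ if, for each $\pi\in\Pi$, there are $x'\in\widehat{P^k}$ and $m\in\mathbb Z$ with $x-x'\in\widehat Q$ and $\pi x'=m|x'|$.

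A *chain of length $s$* at $a\in M$ consists of sets $\Pi\supseteq J_0\supseteq\dots\supseteq J_s$ with $J_0a$ integral, points $p_i\in P(a,J_i)$ for $0\le i\le s$, and faces $X_0,\dots,X_{s-1}$ of $Q$ containing $a$. We require $g(p_s)<0$ and, for $i<s$:

- $g(p_i)=0$, and $X_i$ lies in the smallest face of $P$ that contains $p_i$;
- the forms of $J_{i+1}$ are constant on $X_i$;
- each $\pi\in J_i\setminus J_{i+1}$ takes values on both sides of $\pi a$ on $X_i$.

By the first property there is $\eta\in(0,1]$ such that $p_i-y\in\widehat P$ whenever $y\in\widehat{X_i}$ and $|y|\le\eta$. So for $0<\theta\le\frac12$, all vectors
$$z=\sum_{i=0}^s\theta^ip_i-\sum_{i=0}^{s-1}y_i,\qquad y_i\in\widehat{X_i},\quad|y_i|\le\eta\theta^i,\tag{8}$$
lie in $\widehat P$, and they satisfy $|z|\le2$.

Put $\bar\pi y=\pi y-(\pi a)|y|$. If $\pi\in J_s$, then $\bar\pi z=0$. If $\pi\in J_i\setminus J_{i+1}$, then $\bar\pi$ vanishes on $p_0,\dots,p_i$ and on $y_0,\dots,y_{i-1}$. Therefore
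$$\bar\pi z=\xi-\bar\pi y_i,\qquad|\xi|\le C\theta^{i+1}.\tag{9}$$
Here $\xi$ involves only the terms of (8) with index greater than $i$, and $C$ depends only on $P$ and $\Pi$.

**Proposition 5** *If $r<\infty$, then $\operatorname{gap}(k)=\Omega(k^{-r})$.*

*Proof* Take $a$ with $\rho(a)=r$, the sets $J_i$ of (1), and $X_i=M_i$. Since $J_ia\in\operatorname{relint}\Phi_i$, for $i<r$ there is $p_i\in\operatorname{relint}M_i$ with $J_ip_i=J_ia$. Choose $p_r\in P(a,J_r)$ with $g(p_r)<0$. This is a chain of length $r$.

Write $\bar J_iy=(\bar\pi y)_{\pi\in J_i}$. Because $J_ia\in\operatorname{relint}\Phi_i$, the image $W_i=\bar J_i\widehat{X_i}$ is a linear space, and each $w\in W_i$ is the image of some $y\in\widehat{X_i}$ with $|y|\le C_0\|w\|$, for a constant $C_0$. For $\pi\in J_i\setminus J_{i+1}$, fix $w^\pi\in W_i$ whose $\pi$-coordinate is $1$. Put
$$C_1=C\max_\pi\|w^\pi\|,\qquad C_2=2+2C_0C_1,\qquad\theta=\eta/(C_2k).$$
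For $0\le t\le k$, let $Y_t$ be the set of vectors (8) with
$$\|\bar J_iy_i\|\le C_1\theta^{i+1},\qquad|y_i|\le C_2t\,\theta^{i+1}\qquad(i<r).$$
The second bound implies the one in (8).

We show by downward induction that $Y_t\subseteq\widehat{P^{k-t}}$. This holds for $t=k$. Let $t<k$, $z\in Y_t$ and $\pi\in\Pi$. By (R), it suffices to find $z'\in Y_{t+1}$ with $z-z'\in\widehat Q$ and $\bar\pi z'=0$.

If $\pi\in J_r$, take $z'=z$. If $\pi\in J_i\setminus J_{i+1}$, take $\xi$ from (9) and choose $y\in\widehat{X_i}$ with
$$\bar J_iy=\xi w^\pi-\bar J_iy_i,\qquad|y|\le2C_0C_1\theta^{i+1}.$$
Replacing $y_i$ by $y_i+y$ gives $z'=z-y\in Y_{t+1}$, and $\bar\pi z'=0$ by (9).

Thus $z=\sum_i\theta^ip_i\in Y_0$ lies in $\widehat{P^k}$. Since $g(z)=\theta^rg(p_r)$ and $|z|\le2$, the result follows. □

**Proposition 6** *If some unsplit face $\Lambda$ of $M$ is not lexicographic, then $\operatorname{gap}(k)\ge2^{-O(k)}$.*

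*Proof* Take $a\in\operatorname{relint}\Lambda$. We first construct a chain at $a$, starting with the set $J_0$ of forms of $\Pi$ constant on $\Lambda$. Given $J_i$, if some $p_i\in P(a,J_i)$ has $g(p_i)<0$, we stop.

Otherwise choose $p_i$ in the relative interior of $\{x\in P(a,J_i):g(x)=0\}$. By (D) there is $h\in g+L(a,J_i)$, nonnegative on $P$, whose zero set in $P$ is the smallest face containing $p_i$. Start with $X=Z(h)$. While some form of $\pm J_i$ is nonconstant on $X$ and is minimized over $X$ at $a$, replace $X$ by its face of minimizers. Let $X_i$ be the final face, and let $J_{i+1}$ be the set of forms of $J_i$ constant on it. Then the three properties of a chain hold for $i$.

If $J_{i+1}=J_i$, then $h$ and the forms just used, followed by the remaining forms of $J_i$, satisfy (2). This is excluded by hypothesis. So the sets $J_i$ decrease strictly, and we obtain a chain of some length $s\ge0$.

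Let $A\ge2$ be a large constant and put $\theta=\eta A^{-k}$. For $0\le t\le k$, let $Y_t$ consist of the vectors $b+z$, where $z$ is as in (8) and
$$b\in A^{k-t}a+\widehat\Lambda,\qquad|y_i|\le(A^t-1)\theta^{i+1}\quad(i<s).$$
Again we show by downward induction that $Y_t\subseteq\widehat{P^{k-t}}$, the case $t=k$ being clear. Let $t<k$ and $x=b+z\in Y_t$. For each $\pi$ we find $x'\in Y_{t+1}$ as required by (R). Note that $Y_t\subseteq Y_{t+1}$, and that $\bar\pi b=0$ for $\pi\in J_0$. The constant $C'$ below does not depend on $A$ or $k$.

If $\pi\in J_s$, take $x'=x$.

Let $\pi\in J_i\setminus J_{i+1}$. By (9), and since $\bar\pi$ takes both signs on $X_i$, there is $y\in\widehat{X_i}$ with $\bar\pi y=\bar\pi x$ and $|y|\le C'A^t\theta^{i+1}$. Then $x'=x-y$ lies in $Y_{t+1}$, provided $A\ge1+C'$.

Finally let $\pi\notin J_0$. Its minimum and maximum on $\Lambda$ are integers, and they differ by at least $2$ because $\Lambda$ is unsplit. Choose an integer $m$ strictly between them, and put $\mu=A^{k-t-1}\ge1$. Since $\pi x-m$ takes both signs on $\Lambda$, there is $v\in\widehat\Lambda$ with $|v|\le C'\mu$ such that $x'=\mu a+v+z$ satisfies $\pi x'=m|x'|$. We have $x'\in Y_{t+1}$ and
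$$x-x'\in(A-1)\mu a-v+\widehat\Lambda.$$
As $a\in\operatorname{relint}\Lambda$, this set lies in $\widehat\Lambda$ when $A$ is large enough.

Hence $x=A^ka+\sum_i\theta^ip_i$ lies in $\widehat{P^k}$. It has $g(x)=\theta^sg(p_s)$ and $|x|\le A^k+2$, which gives the bound. □

### 4.4 The classification

**Theorem 1** *Let $P$ be a polytope and $\Pi$ a finite set of forms with $S\ne\emptyset$. For every objective, exactly one of the following holds, as $\varepsilon\to0$ and $k\to\infty$.*

1. *Every unsplit face of $M$ is lexicographic. Then finitely many facet cuts prove $cx\le z^*$, and $\operatorname{gap}(k)=0$ for large $k$.*
2. *Some unsplit face of $M$ is not lexicographic, and $r=\infty$. Then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$ and $\operatorname{gap}(k)=2^{-\Theta(k)}$.*
3. *$r<\infty$. Then $N(\varepsilon)=\Theta(\varepsilon^{-1/r})$ and $\operatorname{gap}(k)=\Theta(k^{-r})$.*

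*The same orders hold if arbitrary split cuts from $\Pi$ are counted instead of facet cuts.*

*Proof* Propositions 2–4, together with Proposition 1, give all the upper bounds. Propositions 5 and 6 give the lower bounds on $\operatorname{gap}(k)$. By Proposition 1, these imply the lower bounds on the number of cuts of any kind. The three conditions cover all instances. The second excludes the other two by definition, and the first and third have incompatible conclusions. □

## 5 Further aspects

### 5.1 Computing the exponent, and its possible values

For rational data the case can be decided by a finite computation. After listing the vertices of $Q$, one computes $r$ from (1) by linear programming. One then runs the construction in the proof of Proposition 6 on each unsplit face. If it produces a chain for some face, the gap never closes. Otherwise every unsplit face is lexicographic.

**Proposition 7** *For every integer $n\ge1$ there is a pure integer program with $2n$ variables on which variable disjunctions give $N(\varepsilon)=\Theta(\varepsilon^{-1/n})$.*

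*Proof* Call the variables $s_i,t_i$ for $1\le i\le n$. Let $\mathbf s_i,\mathbf t_i$ be the corresponding unit vectors, and put $\mathbf s_0=0$. Let $Q$ be the convex hull of the points
$$y_i^+=\mathbf s_i+\mathbf t_i+\mathbf s_{i-1},\qquad y_i^-=-\mathbf s_i-\mathbf t_i .$$
A convex combination with weights $\alpha_i$ on $y_i^+$ and $\beta_i$ on $y_i^-$ has $t_i=\alpha_i-\beta_i$ and $s_i-t_i=\alpha_{i+1}$, where $\alpha_{n+1}=0$. So $Q$ is a simplex. Its integer points are its vertices and the midpoint $0$ of the edge $[y_1^-,y_1^+]$.

Let $P$ be a rational polytope that contains $Q$ in its interior and has no other integer points. Take $g=s_n-t_n$, so that $M=Q$. At a vertex $a$ of $Q$ we have $J_1=\Pi$, and hence $\rho(a)=\infty$.

At $a=0$, the first stage of (1) releases exactly $s_1$ and $t_1$. Deleting these coordinates maps $Q$ onto the simplex of the same form with $n-1$ pairs. So $J_i$ consists of the last $n-i$ pairs. The function $g$ vanishes on $P(0,J_i)$ for $i<n$, and it takes negative values on $P(0,J_n)=P$. Thus $r=n$. □

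### 5.2 Changing the directions

A polynomial tail cannot be removed by choosing better cuts from $\Pi$. It can be removed by enlarging $\Pi$. Let $x'$ denote the vector of integer variables of $x$, and let $M'=\{x':x\in M\}$.

**Corollary 2** *Let $\Pi$ be a finite set of integer combinations of the integer variables that includes each of these variables. Suppose that, for every face $\Phi$ of $M'$, the forms of $\Pi$ constant on $\Phi$ span all forms in $x'$ that are constant on $\Phi$. Then $N(\varepsilon)=O(\log(1/\varepsilon))$. Such a set $\Pi$ exists whenever $P$ is rational.*

*Proof* Let $a\in M\cap S$, and let $\Phi$ be the smallest face of $M'$ containing $a'$. Then $J_1$ is the set of forms of $\Pi$ constant on $\Phi$. By hypothesis $J_1a$ is a vertex of $J_1M$, so $J_2=J_1$.

Suppose $p\in P(a,J_1)$ and $g(p)<0$. Then $p'\in\operatorname{aff}\Phi$. Since $a'\in\operatorname{relint}\Phi$, there are $y\in M$ and $\lambda\in(0,1]$ with $\lambda p'+(1-\lambda)y'=a'$. The point $\lambda p+(1-\lambda)y$ lies in $S$ and has $g<0$, a contradiction. Hence $r=\infty$.

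If $P$ is rational, then so is $M'$, and finitely many integer forms suffice. □

## 6 Applications in integer programming

### 6.1 Variable disjunctions

Let $\Pi$ be the set of integer variables. In a mixed 0–1 program, all of them are constant on each unsplit face, at one of their bounds. So (D) gives (2), and we recover the finiteness in Balas's theorem [1]. For general integer variables and a unique optimum, the criterion also becomes simple.

**Corollary 3** *Suppose the optimal solution $a$ is unique, and let $G$ be the smallest face of $P$ containing $a$. Finitely many cuts prove optimality if and only if $a$ is a lexicographic minimum of $S\cap G$, for some ordering and some choice of signs of the integer variables. Otherwise $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*Proof* Here $M=\{a\}$ is unsplit. Also $J_1=\Pi$, so $r=\infty$. Applying (D) with $J=\Pi$ gives a function $h$ whose zero set in $P$ is $G$. If $a$ is a lexicographic minimum of $S\cap G$, this $h$ satisfies (2).

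Conversely, assume (2). The function $h$ vanishes at $a$, and hence on $G$. So $(\pi_i(x-a))_i\ge_{\rm lex}0$ for $x\in S\cap G$. If this vector is zero, then $g(x)=h(x)=0$ and $x=a$. Any completion of the ordering therefore works. Now apply Theorem 1. □

*Example 2* Minimize $x_1+x_2$ over the integer points satisfying
$$x_1+2x_2\ge-\tfrac12,\qquad 2x_1+x_2\ge-\tfrac12,\qquad x_1+x_2\le1.$$
The unique optimum is the origin, which is interior to $P$. The feasible points $(2,-1)$ and $(-1,2)$ show that it is not a lexicographic minimum for any ordering or signs. So $N(\varepsilon)=\Theta(\log(1/\varepsilon))$, and no finite proof exists.

If the first right-hand side is rounded to $0$, then $S\cap G=\{(0,0),(2,-1)\}$ and the criterion holds. Indeed, $x_1+x_2\ge0$ is then a cut for the disjunction $x_1\le-1$ or $x_1\ge0$.

### 6.2 The example of Cook, Kannan and Schrijver

*Example 3* As in [7], maximize $y$ with $x_1,x_2$ integer over
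$$P=\operatorname{conv}\{(0,0,0),(2,0,0),(0,2,0),(\tfrac12,\tfrac12,1)\}.$$
The optimal face $M$ is the base triangle. For $\Pi=\{x_1,x_2\}$, the optimal solution $(1,1,0)$ has $J_1=\emptyset$. So $r=1$ and $N(\varepsilon)=\Theta(1/\varepsilon)$.

Once $x_1+x_2$ is added to $\Pi$, Corollary 2 applies. However, $M$ has width at least $2$ in every nonzero integer direction, and $g=-y$ takes negative values on $P$. So $M$ is unsplit and not lexicographic. Thus $N(\varepsilon)=\Theta(\log(1/\varepsilon))$ for every finite set of integer directions containing $x_1$, $x_2$ and $x_1+x_2$.

## 7 Final remarks

For a bounded program and finitely many split directions, the best order of convergence is fixed by the instance and the directions, and facets can always attain it. Some questions remain:

- Our sequences of cuts use knowledge of $Q$. Complete rounds attain the same rate per round without this knowledge, but they may contain many cuts. Is there a simple choice of points to separate, with one LP of [6] per point, that attains the order of $N(\varepsilon)$? By [12], optimal vertices alone do not always suffice.
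- How large are the constants in Theorem 1 in terms of the encoding length, and what is the complexity of computing $r$?
- Does a similar classification hold for unbounded relaxations, or for multi-branch disjunctions?
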